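\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\xs}{x^\star}
\newcommand{\xh}{\widehat{x}}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Consistency for the\\ Sparse Overlapping Sets Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sparse Overlapping Sets lasso (SOSlasso) of Rao, Cox, Nowak and Rogers
selects a few groups of features and a few features within each group. We give
a short, self-contained proof of their error bound for squared error loss,
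under their restricted strong convexity assumption. The proof compares the
regularizer with the $\ell_1$ norm. It needs no dual norm of the regularizer, no
chi-squared tail bound and no general theorem on $M$-estimators. It also avoids
a decomposability lemma that is false. The published statement needs
correction: the bound must grow with the regularization parameter, and the
curvature must be squared. We prove the corrected statement with a constant
$25$ times smaller. We also prove the inequality exactly as printed for every
curvature and regularization level at which it is valid, and give a
counterexample for all others.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Related learning tasks often depend on features that are close to one another
without being the same. Rao, Cox, Nowak and Rogers \cite{sos} designed the
SOSlasso for this situation, by placing an $\ell_1$ term inside the overlapping
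group lasso penalty of \cite{jacob}. Their main result
\cite[Theorem 4.3]{sos} bounds the estimation error in multitask linear
regression. Its proof establishes that the regularizer is a norm, bounds the
dual norm, argues decomposability, bounds a compatibility constant and a maximum
of chi-squared variables, and then invokes the framework of \cite{nrwy}.

In this paper, we show that the $\ell_1$ term makes most of this unnecessary.
That term alone controls both the noise and the error outside the true support.
What remains is one deterministic inequality and a union bound over scalar
Gaussian variables.

\subsection{The Consistency Theorem}
\label{sec:statement}

With the notation of Section \ref{sec:setup}, let
\begin{equation}
\label{eq:const}
\Psi=(1+\sqrt{\T B\alpha})\sqrt{k},\qquad
L=\log M+\T B,\qquad
\lambda_0=\frac{\sigma\sigma_m}{2}\sqrt{\frac{L}{n}}.
\end{equation}
The theorem of \cite{sos} assumes restricted strong convexity with parameter
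$\kappa$ and a regularization parameter $\lambda\ge\lambda_0$. It asserts that,
with probability at least $1-c_1e^{-c_2n}$,
\begin{equation}
\label{eq:printed}
\|\xh-\xs\|_2^2\le\frac{9\lambda_0^2\Psi^2}{\kappa}
=\frac94\,\frac{\sigma^2\sigma_m^2(1+\sqrt{\T B\alpha})^2\,k\,(\log M+\T B)}{n\kappa}.
\end{equation}
In this generality the assertion is false. A large $\lambda$ forces $\xh=0$, so
the bound has to involve $\lambda$. Even for $\lambda=\lambda_0$, the
denominator has to be $\kappa^2$, as it is in \cite[Theorem 1]{nrwy}. The
corrected bound is thus $9\lambda^2\Psi^2/\kappa^2$.

Theorem \ref{th:main} proves the corrected bound for all $\lambda\ge\lambda_0$
and $\kappa>0$, with $9/25$ in place of $9$. Proposition \ref{prop:printed}
shows that the same argument gives \eqref{eq:printed} itself when
$\lambda_0\le\lambda<6\sqrt\kappa\,\lambda_0$, and that \eqref{eq:printed} fails
in general for larger $\lambda$.

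\subsection{Past Work}

The proof in \cite{sos} relies on its Lemma 3.3, according to which the
regularizer $h$ is additive across the support of $\xs$ and its complement. This
fails for the single group $\{1,2\}$ and the support $\{1\}$, since
$h(e_1+e_2)=2+\sqrt2<4=h(e_1)+h(e_2)$. A recent analysis of a weighted version of
$h$ \cite{he} also goes through decomposability, under an additional assumption
on the support.

Our argument adapts the classical cone argument for the lasso \cite{brt}, with
first order optimality used as in \cite{klt}. The closest earlier work is that
of van de Geer \cite{vdg}, who showed that a one-sided inequality, weak
decomposability, can replace additivity. The first half of \eqref{eq:key} below
follows her argument. She notes that the overlapping group norm by itself is not
weakly decomposable for useful supports \cite[Section 5.5]{vdg}. The sparse
group penalty on disjoint groups is treated in this framework in \cite{stucky},
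and a lasso-type sample bound for classification with $h$ and a Gaussian design
appears in \cite{sog}. What we add is that $h$ is weakly decomposable for every
support and every pattern of overlaps, and that coordinatewise control of the
noise then recovers the cone, the threshold and the constant of \cite{sos}. No
result from these papers is used in our proofs.

\subsection{Organization}

Section \ref{sec:setup} fixes the model. Section \ref{sec:general} contains the
deterministic part of the proof, and Section \ref{sec:consis} completes it for
Gaussian noise. Section \ref{sec:examples} determines the exact range of
validity of \eqref{eq:printed}.

\section{The Sparse Overlapping Sets Lasso}
\label{sec:setup}

There are $\T$ tasks, each with a deterministic $n\times p$ data matrix. Let
$\Phi\ne0$ be the block diagonal matrix they form, and let $N=\T p$. We observe
\[
y=\Phi\xs+\eta,\qquad \xs\in\R^N,\qquad
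\eta\sim\mathcal N(0,\sigma^2I_{\T n}),\quad\sigma>0.
\]
The $p$ features are covered by $M$ groups of size at most $B$, which may
overlap. Collecting each group across tasks gives a family $\G$ of $M$ sets of
size at most $\T B$ that cover $\{1,\dots,N\}$. In particular $N\le M\T B$. Let
$\Phi_G$ consist of the columns indexed by $G$, and put
$\sigma_m=\max_{G\in\G}\sigma_{\max}(\Phi_G^T\Phi_G)$. For an index set $A$, the
vector $x_A$ agrees with $x$ on $A$ and vanishes elsewhere.

The support $S$ of $\xs$ is covered by $k$ active groups, each of which
contributes at most a fraction $\alpha\in(0,1]$ of its coordinates. Assigning
each index of $S$ to one group that contributes it, we obtain a partition
\begin{equation}
\label{eq:partition}
S=S_1\cup\dots\cup S_k,\qquad |S_i|\le\T B\alpha,\qquad
\text{each $S_i$ contained in a group.}
\end{equation}
This is all we use about $\xs$.

A \emph{decomposition} of $x$ is a representation $x=\sum_{G\in\G}w_G$ with
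$w_G$ supported in $G$. The regularizer is the infimum over decompositions
\[
h(x)=\inf\sum_{G\in\G}\bigl(\|w_G\|_2+\|w_G\|_1\bigr).
\]
Decompositions can be added and scaled, so $h$ is subadditive, even and convex.
Given a loss $\Ls$ and $\lambda>0$, a SOSlasso estimate is any
\begin{equation}
\label{eq:opt}
\xh\in\arg\min_x\ \{\Ls(x)+\lambda h(x)\}.
\end{equation}
The squared error loss is $\Ls(x)=\frac1{2n}\|y-\Phi x\|_2^2$.

\section{Error Bounds with General Loss Functions}
\label{sec:general}

We start with three inequalities for $h$. The third is the compatibility bound of
\cite[Lemma 3.5]{sos}, and we prove it in the same way.

\begin{lemma}
\label{lem:h}
For every $x\in\R^N$ and every index set $A$,
\[
\text{\rm(a)}\ \ h(x)\ge h(x_A)+\|x_{A^c}\|_1,\qquad
\text{\rm(b)}\ \ \|x\|_1\le h(x)\le2\|x\|_1,\qquad
\text{\rm(c)}\ \ h(x_S)\le\Psi\|x\|_2 .
\]
\end{lemma}

\begin{proof}
Restricting a decomposition of $x$ to $A$ gives a decomposition of $x_A$. The
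$\ell_2$ terms do not increase, and the $\ell_1$ terms decrease by
$\sum_G\|(w_G)_{A^c}\|_1\ge\|x_{A^c}\|_1$. This proves (a), and $A=\emptyset$
gives the lower bound in (b).

If $v$ is supported in one group, then $h(v)\le\|v\|_2+\|v\|_1$. Splitting $x$
into single coordinates gives the upper bound in (b). Splitting $x_S$ along
\eqref{eq:partition} and applying Cauchy--Schwarz twice gives
$h(x_S)\le(1+\sqrt{\T B\alpha})\sum_i\|x_{S_i}\|_2\le\Psi\|x\|_2$.
\end{proof}

Our curvature assumption is the one in \cite[Definition 3.6 and (5)]{sos}, over
the same cone.

\begin{definition}
The loss $\Ls$ satisfies restricted strong convexity (RSC) with parameter
$\kappa>0$ if
\[
E(\Delta):=\Ls(\xs+\Delta)-\Ls(\xs)-\langle\nabla\Ls(\xs),\Delta\rangle
\ge\kappa\|\Delta\|_2^2
\qquad\text{whenever}\quad h(\Delta_{S^c})\le3h(\Delta_S).
\]
\end{definition}

\begin{theorem}
\label{th:general}
Let $\Ls$ be convex and differentiable and satisfy RSC with parameter $\kappa$.
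Put $\mu=\|\nabla\Ls(\xs)\|_\infty$. If $\lambda\ge5\mu$, then every solution of
\eqref{eq:opt} satisfies $\|\xh-\xs\|_2\le(\lambda+\mu)\Psi/\kappa$. For the
squared error loss,
\begin{equation}
\label{eq:det}
\|\xh-\xs\|_2\le\frac{(\lambda+\mu)\Psi}{2\kappa}\le\frac{3\lambda\Psi}{5\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta=\xh-\xs$ and $D=\langle\nabla\Ls(\xh)-\nabla\Ls(\xs),\Delta\rangle$.
Convexity gives $D\ge E(\Delta)\ge0$. By optimality, $-\nabla\Ls(\xh)$ is a
subgradient of $\lambda h$ at $\xh$. Since $\xs=\xh_S-\Delta_S$ and
$\xh_{S^c}=\Delta_{S^c}$, subadditivity and (a) give
\[
\langle\nabla\Ls(\xh),\Delta\rangle
\le\lambda\bigl(h(\xs)-h(\xh)\bigr)
\le\lambda\bigl(h(\Delta_S)+h(\xh_S)-h(\xh)\bigr)
\le\lambda\bigl(h(\Delta_S)-\|\Delta_{S^c}\|_1\bigr).
\]
By (b), $-\langle\nabla\Ls(\xs),\Delta\rangle\le\mu\|\Delta\|_1
\le\mu\bigl(h(\Delta_S)+\|\Delta_{S^c}\|_1\bigr)$. Adding the two bounds,
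\begin{equation}
\label{eq:key}
0\le D\le(\lambda+\mu)h(\Delta_S)-(\lambda-\mu)\|\Delta_{S^c}\|_1
\le(\lambda+\mu)\Bigl(h(\Delta_S)-\tfrac13h(\Delta_{S^c})\Bigr),
\end{equation}
where the last step uses (b) and $\lambda-\mu\ge\frac23(\lambda+\mu)$. Hence
$h(\Delta_{S^c})\le3h(\Delta_S)$, and RSC applies. Together with \eqref{eq:key}
and (c), it yields
\[
\kappa\|\Delta\|_2^2\le E(\Delta)\le D\le(\lambda+\mu)\Psi\|\Delta\|_2 .
\]
For the squared error loss $D=\|\Phi\Delta\|_2^2/n=2E(\Delta)$, which gains a
factor of $2$.
\end{proof}

\section{Consistency with Squared Error Loss}
\label{sec:consis}

From now on $\Ls$ is the squared error loss, so that
$\mu=\|\Phi^T\eta\|_\infty/n$. Let $\nu\sqrt n$ be the largest Euclidean norm of
a column of $\Phi$. Every column belongs to some $\Phi_G$, so $n\nu^2\le\sigma_m$.

\begin{lemma}
\label{lem:noise}
For all $t,\varepsilon>0$,
\[
\Pr(\mu>t)\le2N\exp\Bigl(-\frac{nt^2}{2\sigma^2\nu^2}\Bigr)
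\qquad\text{and}\qquad
\Pr(\mu>\varepsilon\lambda_0)\le\exp\Bigl(1-\frac{\varepsilon^2\sigma_mn}{8}\Bigr).
\]
\end{lemma}

\begin{proof}
Each of the $N$ coordinates of $\Phi^T\eta/n$ is a centered Gaussian variable of
variance at most $\sigma^2\nu^2/n$. The Gaussian tail bound and a union bound
give the first claim. Now take $t=\varepsilon\lambda_0$. Since
$2N\le2M\T B\le e^L$ and $n\nu^2\le\sigma_m$, the probability is at most $a^L$,
where $a=\exp(1-\varepsilon^2\sigma_mn/8)$. Finally, $\min(1,a^L)\le a$ because
$L\ge1$.
\end{proof}

\begin{theorem}
\label{th:main}
In the model of Section \ref{sec:setup}, suppose that the squared error loss
satisfies RSC with parameter $\kappa$. With probability at least
$1-e\cdot\exp(-\sigma_mn/200)$, for every $\lambda\ge\lambda_0$, every solution of
\eqref{eq:opt} satisfies
\[
\|\xh-\xs\|_2^2\le\frac{9}{25}\,\frac{\lambda^2\Psi^2}{\kappa^2}.
\]
In particular, for $\lambda=\lambda_0$,
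\[
\|\xh-\xs\|_2^2\le\frac{9}{100}\,
\frac{\sigma^2\sigma_m^2(1+\sqrt{\T B\alpha})^2\,k\,(\log M+\T B)}{n\kappa^2}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:noise} with $\varepsilon=1/5$, the event $5\mu\le\lambda_0$ has
at least the stated probability. On this event \eqref{eq:det} applies.
\end{proof}

The constants $c_1,c_2$ are left unspecified in \cite{sos}. Here $c_1=e$, and we
may take $c_2=1/200$ whenever $\sigma_m\ge1$. The noise estimate in \cite{sos}
uses this normalization implicitly: it puts $\sigma^2\sigma_m^2$ where the
covariance of $\Phi_G^T\eta$ gives $\sigma^2\sigma_m$. Moreover, if $\xs\ne0$,
then RSC applied to a coordinate vector $e_j$ with $j\in S$ shows that
\begin{equation}
\label{eq:sm}
\sigma_m\ge\|\Phi e_j\|_2^2\ge2n\kappa,
\end{equation}
so we may also take $c_2=\kappa/100$.

Inequality \eqref{eq:sm} further shows that, for fixed $\kappa$ and $\sigma$,
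both $\lambda_0$ and the right side of \eqref{eq:printed} tend to infinity with
$n$. A vanishing error bound calls for a smaller $\lambda$, which our proof
allows.

\begin{corollary}
\label{cor:rate}
Under the assumptions of Theorem \ref{th:main}, let $\delta\in(0,1)$ and
$\lambda=5\sigma\nu\sqrt{2\log(2N/\delta)/n}$. With probability at least
$1-\delta$,
\[
\|\xh-\xs\|_2^2\le\frac{18\,\sigma^2\nu^2\Psi^2\log(2N/\delta)}{n\kappa^2}
\le\frac{18\,\sigma^2\nu^2\Psi^2\bigl(L+\log(1/\delta)\bigr)}{n\kappa^2}.
\]
\end{corollary}

\begin{proof}
Take $t=\lambda/5$ in Lemma \ref{lem:noise}, and use \eqref{eq:det} and
$2N\le e^L$.
\end{proof}

For normalized columns ($\nu=1$), this gives the rate $\Psi^2L/n$ sought in
\cite{sos}. It even allows $\log(2M\T B)$ in place of $\log M+\T B$.

\section{Examples and Sharpness}
\label{sec:examples}

We return to the inequality as it was printed.

\begin{proposition}
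\label{prop:printed}
Fix $\kappa>0$ and $r\ge1$, and let $\lambda=r\lambda_0$.
\begin{enumerate}
\item[(i)] Suppose $r<6\sqrt\kappa$, and let
$\varepsilon=\min(1/5,\,6\sqrt\kappa-r)$. Under RSC with parameter $\kappa$,
inequality \eqref{eq:printed} holds with probability at least
$1-e\cdot\exp(-\varepsilon^2\sigma_mn/8)$. If $\xs\ne0$, this is at least
$1-e\cdot\exp(-\varepsilon^2\kappa n/4)$.
\item[(ii)] Suppose $r\ge6\sqrt\kappa$. For every $n$ there is an instance
satisfying RSC with parameter $\kappa$ in which \eqref{eq:printed} fails with
probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\mu\le\varepsilon\lambda_0$, then $\lambda\ge5\mu$ and
$\lambda+\mu\le6\sqrt\kappa\,\lambda_0$. The first inequality in \eqref{eq:det}
gives $\|\xh-\xs\|_2\le3\lambda_0\Psi/\sqrt\kappa$, which is \eqref{eq:printed}.
Lemma \ref{lem:noise} and \eqref{eq:sm} give the probabilities.

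(ii) Take $\T=p=M=B=k=\alpha=1$, so that $h(x)=2|x|$ and $\Psi=2$. Let every
entry of the column $\Phi$ be $\sqrt{2\kappa}$, and let $\xs=2\lambda/\kappa$.
Then $E(\Delta)=\kappa\Delta^2$, so RSC holds. With $z=\Phi^T\eta/n$, the
objective equals
\[
\kappa(x-\xs)^2-z(x-\xs)+2\lambda|x|
\]
up to an additive constant. With probability $1/2$ we have $z<0$. The derivative
is then at least $-z>0$ at every $x\ge\lambda/\kappa$, so $\xh<\lambda/\kappa$.
Therefore
\[
|\xh-\xs|^2>\frac{\lambda^2}{\kappa^2}\ge\frac{36\lambda_0^2}{\kappa}
=\frac{9\lambda_0^2\Psi^2}{\kappa}.\qedhere
\]
\end{proof}

The obstruction in (ii) is the familiar bias of soft thresholding, studied for
general convex penalties in \cite{bellec}. For any $\lambda$ and $\kappa$, the
squared error in this example exceeds $\lambda^2\Psi^2/(4\kappa^2)$ with
probability at least $1/2$. Thus both corrections made in Section
\ref{sec:statement} are forced, and the constant $9/25$ in Theorem
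\ref{th:main} cannot be lowered to $1/4$.

The same example shows that some normalization is needed for $c_1$ and $c_2$ to
be absolute. Optimality gives $2\kappa|\xh-\xs|\ge|z|-2\lambda$, and $\lambda_0$
equals $\sqrt{n\sigma_m}/2$ standard deviations of $z$. So for
$\lambda=\lambda_0$ and any fixed $C$, the bound
$|\xh-\xs|\le C\lambda_0/\kappa$ fails with probability tending to one as
$n\sigma_m\to0$.

\section{Conclusions and Extensions}

The error bound for the SOSlasso follows from three elementary inequalities for
its regularizer and a scalar Gaussian tail bound, whatever the overlaps between
the groups. Gaussianity enters the upper bounds only through that tail bound, so
they hold unchanged for independent noise variables with
$\mathbb{E}e^{s\eta_i}\le e^{s^2\sigma^2/2}$ for all real $s$. For other convex
losses, Theorem \ref{th:general} reduces the analysis to verifying RSC and
bounding the largest coordinate of the gradient at $\xs$.

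\end{document}
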